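# A Closed-Form Single-Layer Circuit for Exact Unitary Synthesis with $4^n-1$ Rotations and $\frac{13}{48}4^n+O(2^n)$ CNOTs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge3$, a fixed circuit of CNOT, $R_y$ and $R_z$ gates is constructed that realizes every $n$-qubit unitary exactly, up to a global phase and without ancillas. It has $4^n-1$ rotations, the least possible number, and
$$\tfrac{13}{48}4^n+\tfrac98 2^n-\tfrac{n(n+1)}2-\tfrac{10}3$$
CNOTs. The angles require no training: they are obtained from standard matrix factorizations in $O(8^n)$ operations. The single-layer SRBB circuit has about $2\cdot4^n$ gates of each kind. The best leading CNOT coefficient found in, or directly implied by, earlier work is $19/48$, and the lower bound is $12/48$. The new count improves on the earlier ones for every $n\ge4$. The construction recurses on reflections instead of unitaries, so that a recursion step costs two additional CNOTs instead of exponentially many.

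## 1 Introduction

A variational circuit for unitary synthesis is a fixed arrangement of CNOTs and one-qubit rotations whose angles depend on the target. Building on the Standard Recursive Block Basis (SRBB) of Sarkar and Adhikari [2], Belli, Mordacci and Amoretti [1] obtained a single-layer circuit with
$$N_{CNOT}=2^{2n+1}-5\cdot2^{n-1}+2n-4,\qquad N_{Rot}=2^{2n+1}-5\cdot2^{n-1}+1$$
for $n\ge3$. Its angles are trained numerically, and its accuracy is assessed by experiments.

Parameter counting [3] shows that a circuit reaching every unitary needs at least $4^n-1$ rotations and at least
$$L(n)=\left\lceil\tfrac14(4^n-3n-1)\right\rceil$$
CNOTs. Constructive upper bounds on the CNOT count have leading term $\frac{23}{48}4^n$ for the quantum Shannon decomposition [4], $\frac{22}{48}4^n$ for the block-ZXZ decomposition [5], and $\frac{85}{192}4^n$ for the analytic method of Kang and Oh [6].

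For three qubits, Dong and Fan recently proved by a nonconstructive argument that $L(3)=14$ CNOTs suffice. Yang, Zhang, Liu and Xie [7] reprove this and give an algorithm with 16. Inserting 14 into the block-ZXZ recursion $c_n\le4c_{n-1}+3\cdot2^{n-1}-2$ yields $\frac{19}{48}4^n-\frac32 2^n+\frac23$, which is the benchmark used here.

When the number of rotations is also required to be $4^n-1$, the known general constructions use about $\frac12 4^n$ CNOTs [8, 9]. Circuits attaining both lower bounds for all $n$ are conjectured in [10].

The contributions of this paper are the following.

1. A fixed circuit is proved to be exactly universal for every $n\ge3$, with
$$N_{CNOT}=\frac{13}{48}4^n+\frac98 2^n-\frac{n(n+1)}2-\frac{10}3,\qquad N_{Rot}=4^n-1.$$
For $n=4,5,6$ it has $74,295,1157$ CNOTs, against $78,358,1526$ for the benchmark.
2. Its angles are computed in closed form in $O(8^n)$ operations, with no assumption on the target.
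3. The worst-case CNOT cost is determined within a factor $1.16$ for every $n$.
4. Every $n$-qubit state is prepared with $\frac{13}{24}2^n+O(2^{n/2})$ CNOTs.

The rotation count is optimal. The CNOT count does not reach $L(n)$: the ratio tends to $13/12$.

The closest earlier construction is the circuit of Bergholm, Vartiainen, Möttönen and Salomaa [8] for uniformly controlled one-qubit gates. It is, in other terms, the case $k=1$ of Proposition 2. Synthesis up to a diagonal gate comes from [4, 8] and is developed systematically in [9]. Controlled reflections are also used for block-diagonal three-qubit gates in [7] and the work cited there. The new ingredient is the recursion formed by Propositions 2, 4 and 5, which leaves a whole block-diagonal factor undetermined at every step.

Section 2 introduces reflections and the circuits that bring them to a standard form. Section 3 treats two target qubits, where one CNOT can be saved. Section 4 assembles the general circuit and counts its gates. Section 5 gives the running time, comparisons and consequences, and Section 6 concludes.

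## 2 Unitary synthesis via reflections: the algebraic structure

Write $X_j,Z_j$ for Pauli operators on qubit $j$, and let $R_a(\theta)=e^{-i\theta\sigma_a/2}$. Qubit 1 is the first tensor factor. A *template* is a fixed sequence of CNOT, $R_y$ and $R_z$ gates, with one free angle for each rotation. An *instance* is the unitary given by a choice of the angles. CNOTs may join any two qubits.

Four known facts are used.

- **(F1) Cosine-sine decomposition** [11]. Every $V\in U(2^k)$ equals $KRK'$, where the unitaries $K,K'$ commute with $Z_1$ and
$$R=\sum_{w\in\{0,1\}^{k-1}}R_y(\theta_w)\otimes|w\rangle\langle w|.\tag{1}$$
- **(F2) Uniformly controlled rotations** [12]. For $k\ge2$, one template with $2^{k-1}$ CNOTs and $2^{k-1}$ rotations realizes $D\oplus D^\dagger$ for every diagonal $D\in U(2^{k-1})$. The same counts suffice for the gates (1).
- **(F3) Two-qubit gates** [3, 13]. One template with 3 CNOTs and 15 rotations realizes every element of $U(4)$ up to a global phase.
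- **(F4) Two-qubit gates up to a diagonal** [4, Theorem 14]. Every element of $U(4)$ equals $\Delta\,(a\otimes b)\,N\,(u\otimes v)\,N\,(a'\otimes b')$. Here $\Delta$ is a diagonal unitary, $N$ is the CNOT from qubit 1 to qubit 2, and the lowercase letters are one-qubit unitaries. An explicit formula for $\Delta$ is given in [7, Lemma 3].

**Definition 1.** A *reflection* is a Hermitian unitary of trace zero. An *$(m,k)$-reflection* is an operator
$$A=\sum_{x\in\{0,1\}^m}|x\rangle\langle x|\otimes A_x$$
on $m$ control qubits and $k$ target qubits, where every $A_x$ is a reflection.

**Remark 1.** The reflections on $k$ qubits are exactly the unitary conjugates of $Z_1$. The non-identity SRBB elements of [1, 2] are examples. Here the reflections are chosen according to the target instead of being taken from a fixed basis.

**Remark 2.** Suppose that a reflection $A$ on $k+1$ qubits commutes with $Z_j$ and satisfies $\operatorname{tr}(Z_jA)=0$. Then it is a $(1,k)$-reflection with control $j$. Indeed, it is block diagonal, and both the sum and the difference of the traces of its two blocks vanish.

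### 2.1 Pairs of reflections

The following is the classical geometry of two subspaces [14, 15]. A proof is included because the trace conditions and the degenerate cases are needed.

**Proposition 1.** *Let $P,Q$ be reflections on $k$ qubits.*

1. *There are a unitary $T$ and a gate $R$ of the form (1) with $TPT^\dagger=Z_1$ and $TQT^\dagger=RZ_1R^\dagger$.*
2. *There is a reflection $S$ with $SQS=P$.*
3. *If $k\ge2$, there is a reflection $C$ that commutes with $P$ and $Q$ and satisfies $\operatorname{tr}(CP)=\operatorname{tr}(CQ)=0$.*

*Proof.* Choose unitaries $T_0,V$ with $T_0PT_0^\dagger=Z_1$ and $T_0QT_0^\dagger=VZ_1V^\dagger$. Write $V=KRK'$ by (F1). Then $T=K^\dagger T_0$ satisfies part 1.

Each block $R_y(\theta_w)\sigma_z$ of $RZ_1$ is Hermitian, unitary and traceless. Hence $RZ_1=Z_1R^\dagger$ is a reflection, and
$$(Z_1R^\dagger)(RZ_1R^\dagger)(RZ_1)=Z_1.$$
Thus $S=T^\dagger RZ_1T$ satisfies part 2.

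Finally, $Z_2$ commutes with $Z_1$ and $R$. Therefore $C=T^\dagger Z_2T$ commutes with $P$ and $Q$, and both traces in part 3 equal $\operatorname{tr}(Z_1Z_2)=0$. ∎

### 2.2 Recursive construction over the control qubits

**Definition 2.** Consider $m$ control qubits and an ordered list of $k$ target qubits, the first of which is $p$. A template on these qubits is an *$(m,k)$-localizer* if:

- (a) every instance is block diagonal in the computational basis of the controls;
- (b) its last gate is an $R_y$ on $p$;
- (c) for every $(m,k)$-reflection $A$, some instance $W$ satisfies $WAW^\dagger=Z_p$.

By (b), one can also obtain $WAW^\dagger=X_p$, by adding $\pi/2$ to the last angle.

The template $\mathcal L_{0,1}$, consisting of an $R_z$ followed by an $R_y$, is a $(0,1)$-localizer. A one-qubit reflection is $\vec v\cdot\vec\sigma$ for a real unit vector $\vec v$, and these two rotations can bring $\vec v$ to the north pole.

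**Proposition 2 (adding a control).** *Let $\mathcal L$ be an $(m,k)$-localizer with first target $p$, and let $c$ be a new qubit. The sequence*
$$\mathcal L,\qquad \mathrm{CNOT}_{c\to p},\qquad\mathcal L,$$
*with independent angles in the two copies, is an $(m+1,k)$-localizer.*

*Proof.* Properties (a) and (b) are inherited. Write an $(m+1,k)$-reflection as $A_0\oplus A_1$ according to the value of $c$. Both summands are $(m,k)$-reflections. Applying Proposition 1(2) for each value of the other controls gives an $(m,k)$-reflection $S$ with $SA_1S=A_0$.

Choose an instance $W$ of the first copy with $WSW^\dagger=X_p$. Then $X_pW=WS$, so
$$X_pWA_1W^\dagger X_p=WSA_1SW^\dagger=WA_0W^\dagger.$$
Since $\mathrm{CNOT}_{c\to p}=I\oplus X_p$, this gives
$$\mathrm{CNOT}_{c\to p}\,(I\otimes W)(A_0\oplus A_1)(I\otimes W^\dagger)\,\mathrm{CNOT}_{c\to p}=I\otimes WA_0W^\dagger.\tag{2}$$
By (a), $WA_0W^\dagger$ is an $(m,k)$-reflection. An instance of the second copy conjugates it to $Z_p$. ∎

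Starting from $\mathcal L_{0,1}$, this defines $(m,1)$-localizers $\mathcal L_{m,1}$ for all $m$. In particular, $\mathcal L_{1,1}$ has one CNOT and four rotations.

## 3 Quantum circuits for two target qubits

### 3.1 Two-qubit gates up to a diagonal

The next statement is the two-qubit flag decomposition of [9], in the form needed below.

**Proposition 3.** *There is a template $\mathcal F_2$ with 2 CNOTs and 12 rotations, ending with an $R_y$ on each qubit, such that every $T\in U(4)$ equals $\Delta F$ for a diagonal unitary $\Delta$ and an instance $F$.*

*Proof.* Start from (F4). Up to phases, write $u=R_zR_yR_z$ and $v=R_xR_yR_x$. An $R_z$ on the control and an $R_x$ on the target commute with $N$, so the outer factors can be absorbed in $a,b,a',b'$. Next write each of these four gates as $R_zR_yR_z$. Absorb all phases, and the leftmost $R_z$ of $a$ and of $b$, in $\Delta$. There remain $6+2+4=12$ rotations. ∎

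### 3.2 A localizer with four CNOTs

Let $\mathcal L_{1,2}$ be the following template on a control $c$ and targets $(p,q)$. It consists of $\mathcal F_2$ on $(p,q)$, then $\mathrm{CNOT}_{c\to p}$, then $\mathcal L_{1,1}$ with control $q$ and target $p$. In the diagram, time runs from left to right and each letter on a wire is one rotation.

```
c: ────────────────────●────────────
                       │
p: ──zyz──●──y──●──zy──⊕──zy──⊕──zy─
          │     │             │
q: ──zyz──⊕──y──⊕──zy─────────●─────
```

**Proposition 4.** *The template $\mathcal L_{1,2}$ is a $(1,2)$-localizer. It has 4 CNOTs and 16 rotations.*

*Proof.* The counts and properties (a) and (b) are immediate. Let $A_0\oplus A_1$ be a $(1,2)$-reflection, and choose a reflection $S$ with $SA_1S=A_0$.

Apply Proposition 1(1) to the pair $(S,A_0)$. It gives $T\in U(4)$ with
$$TST^\dagger=Z_p,\qquad TA_0T^\dagger=RZ_pR^\dagger.$$
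The second operator is a $(1,1)$-reflection with control $q$ and target $p$.

Write $T=\Delta F$ by Proposition 3. Conjugation by a diagonal unitary fixes $Z_p$ and preserves the set of $(1,1)$-reflections with control $q$. Hence $FSF^\dagger=Z_p$, and $FA_0F^\dagger$ is still such a reflection.

Let $W$ be the instance obtained from $F$ by adding $\pi/2$ to the last angle on $p$. Then $WSW^\dagger=X_p$, and $WA_0W^\dagger$ is again a $(1,1)$-reflection with control $q$. The computation (2) shows that $W$ followed by $\mathrm{CNOT}_{c\to p}$ conjugates $A_0\oplus A_1$ to $I\otimes WA_0W^\dagger$. An instance of $\mathcal L_{1,1}$ now conjugates this operator to $Z_p$. ∎

## 4 A scalable algorithm for exact synthesis

### 4.1 Enlarging the target register

**Proposition 5.** *Let $\mathcal L$ be a $(1,k)$-localizer. On qubits $1,\dots,k+1$, apply*

1. *$\mathcal L$ with control 1 and targets $(2,3,\dots,k+1)$, and then*
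2. *$\mathcal L$ with control 2 and targets $(1,3,\dots,k+1)$.*

*The result is a $(0,k+1)$-localizer.*

*Proof.* Property (a) is vacuous and (b) is inherited. Let $A$ be a reflection on $k+1$ qubits. Proposition 1(3), applied to $(Z_1,A)$, gives a reflection $C$ that commutes with both and satisfies $\operatorname{tr}(CZ_1)=\operatorname{tr}(CA)=0$.

By Remark 2, $C$ is a $(1,k)$-reflection with control 1. Choose an instance $W_1$ of the first copy with $W_1CW_1^\dagger=Z_2$.

The reflection $A'=W_1AW_1^\dagger$ then commutes with $Z_2$, and $\operatorname{tr}(Z_2A')=\operatorname{tr}(CA)=0$. By Remark 2 it is a $(1,k)$-reflection with control 2. An instance of the second copy conjugates it to $Z_1$. ∎

The remaining localizers are defined by induction on $k$.

- For $m\ge2$, $\mathcal L_{m,2}$ is obtained from $\mathcal L_{1,2}$ by repeated use of Proposition 2.
- For $k\ge3$, $\mathcal L_{0,k}$ is obtained from $\mathcal L_{1,k-1}$ by Proposition 5. Then $\mathcal L_{m,k}$ is obtained from $\mathcal L_{0,k}$ by repeated use of Proposition 2.

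For $k\ge3$, the template $\mathcal L_{0,k+1}$ therefore consists of four copies of $\mathcal L_{0,k}$ and just two further CNOTs. The corresponding block-ZXZ step needs $3\cdot2^k-2$ further CNOTs.

### 4.2 Synthesis up to a diagonal

For $n\ge3$, let $\mathcal F_n$ be the sequence
$$\mathcal L_{0,n},\ \mathcal L_{1,n-1},\ \dots,\ \mathcal L_{n-1,1}.$$
Its $j$-th member has controls $1,\dots,j-1$ and targets $(j,\dots,n)$.

**Proposition 6.** *Every $V\in U(2^n)$ equals $\Delta F$ for a diagonal unitary $\Delta$ and an instance $F$ of $\mathcal F_n$.*

*Proof.* Put $T_0=V^\dagger$. Suppose that the unitary $T_{j-1}$ commutes with $Z_1,\dots,Z_{j-1}$. Then $T_{j-1}Z_jT_{j-1}^\dagger$ is block diagonal over those qubits, and each block is a conjugate of $Z_j$ on the remaining ones. It is therefore a $(j-1,n-j+1)$-reflection.

Choose an instance $W_j$ of $\mathcal L_{j-1,n-j+1}$ that conjugates it to $Z_j$. Then $T_j=W_jT_{j-1}$ commutes with $Z_j$. By (a), it also commutes with $Z_1,\dots,Z_{j-1}$.

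After $n$ steps $T_n$ is diagonal, and $V=T_n^\dagger W_n\cdots W_1$. ∎

### 4.3 The CNOT-reduced circuit for arbitrary unitaries

Let $\mathcal U_2$ be the template of (F3). For $n\ge3$, let $\mathcal U_n$ consist of the following four parts, in time order:

1. $\mathcal L_{0,n}$ on all qubits;
2. $\mathcal F_{n-1}$ on qubits $2,\dots,n$;
3. the template (F2) for $D\oplus D^\dagger$ on all qubits;
4. $\mathcal U_{n-1}$ on qubits $2,\dots,n$.

**Theorem.** *For every $n\ge3$, every $U\in U(2^n)$ is an instance of $\mathcal U_n$ up to a global phase. The gate counts of $\mathcal U_n$ are*
$$N_{CNOT}(n)=\frac{13}{48}4^n+\frac98 2^n-\frac{n(n+1)}2-\frac{10}3,\qquad N_{Rot}(n)=4^n-1.\tag{3}$$

The angles are produced by the following procedure. Step 3 is the demultiplexing identity of [4].

**Algorithm 1 (synthesis of $U\in U(2^n)$).**

1. If $n=2$, use (F3) and stop.
2. Find an instance $W$ of $\mathcal L_{0,n}$ with $W(U^\dagger Z_1U)W^\dagger=Z_1$. Write $UW^\dagger=U_0\oplus U_1$.
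3. Diagonalize $U_0U_1^\dagger=VD^2V^\dagger$, with $V$ unitary and $D$ a diagonal unitary. Put $V'=DV^\dagger U_1$.
4. Write $V'=\Delta F$, with $\Delta$ diagonal and $F$ an instance of $\mathcal F_{n-1}$.
5. Output the angles of $W$, $F$ and $D\oplus D^\dagger$. Continue with $V\Delta$ on qubits $2,\dots,n$.

#### 4.3.1 Proof of universality

The instance in Step 2 exists because $U^\dagger Z_1U$ is a reflection. The equation in that step says that $UW^\dagger$ commutes with $Z_1$, so it is block diagonal as stated. In Step 3, $VDV'=U_0$ and $VD^\dagger V'=U_1$. Step 4 is possible by Proposition 3 or 6. Since diagonal matrices commute,
$$U=(I\otimes V\Delta)\,(D\oplus D^\dagger)\,(I\otimes F)\,W.$$
By induction, $V\Delta$ is an instance of $\mathcal U_{n-1}$ up to a phase. ∎

#### 4.3.2 Proof of the gate count formulas

Let $c_{m,k}$ and $r_{m,k}$ be the numbers of CNOTs and rotations in $\mathcal L_{m,k}$.

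*Rotations.* The initial values are $r_{0,1}=2$ and $r_{1,2}=16$. Propositions 2 and 5 each double the number of rotations. Hence $r_{m,k}=2^{m+2k-1}$, and $\mathcal F_n$ has
$$\sum_{k=1}^n2^{n+k-1}=4^n-2^n$$
rotations. This value is also correct for $\mathcal F_2$. Starting from $N_{Rot}(2)=15$, induction gives
$$N_{Rot}(n)=2^{2n-1}+(4^{n-1}-2^{n-1})+2^{n-1}+(4^{n-1}-1)=4^n-1.$$

*CNOTs in the localizers.* Each use of Proposition 2 doubles $c_{m,k}+1$. From $c_{0,1}=0$ and $c_{1,2}=4$ one obtains
$$c_{m,1}+1=2^m,\qquad c_{m,2}+1=5\cdot2^{m-1}\quad(m\ge1).$$
Proposition 5 gives $c_{0,3}=8$, and $c_{0,k+1}=2c_{1,k}=4c_{0,k}+2$ for $k\ge3$. Thus, for $k\ge3$,
$$c_{0,k}=\frac{13}{96}4^k-\frac23,\qquad c_{m,k}+1=2^m\left(\frac{13}{96}4^k+\frac13\right).\tag{4}$$

*CNOTs in $\mathcal F_n$.* Call their number $f_n$, so that $f_2=2$. For $n\ge3$,
$$
\begin{aligned}
f_n&=-n+2^{n-1}+5\cdot2^{n-3}+\sum_{k=3}^n2^{n-k}\left(\frac{13}{96}4^k+\frac13\right)\\
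&=-n+\frac98 2^n+\frac{13}{96}2^n(2^{n+1}-8)+\frac{2^{n-2}-1}3\\
&=\frac{13}{48}4^n+\frac18 2^n-n-\frac13.
\end{aligned}
$$
In particular $f_3=15$.

*CNOTs in $\mathcal U_n$.* By construction,
$$N_{CNOT}(n)=c_{0,n}+f_{n-1}+2^{n-1}+N_{CNOT}(n-1).$$
For $n=3$ this is $8+2+4+3=17$, in agreement with (3). For $n\ge4$, substitution gives
$$N_{CNOT}(n)-N_{CNOT}(n-1)=\frac{13}{64}4^n+\frac9{16}2^n-n.$$
This is also the increment of the expression in (3), which completes the proof of the theorem. ∎

## 5 Implementation cost and results

### 5.1 Computing the angles

The proofs above are constructive. They use matrix products, eigendecompositions of normal matrices, cosine-sine decompositions and elementary functions. Any valid choice of these factorizations works, so degenerate spectra need no separate treatment. As usual, arithmetic is taken to be exact, and a factorization of a $d\times d$ matrix is counted as $O(d^3)$ operations.

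**Proposition 7.** *Algorithm 1 takes $O(8^n)$ operations.*

*Proof.* Let $t_{m,k}$ be the cost of computing both the angles of the required instance of $\mathcal L_{m,k}$ and its $2^m$ diagonal blocks. The cases $(0,1)$ and $(1,2)$ have constant cost. The proofs of Propositions 2 and 5 give
$$t_{m+1,k}\le2t_{m,k}+O(2^m8^k),\qquad t_{0,k+1}\le2t_{1,k}+O(8^k).$$
For $k\ge3$ it follows that $t_{0,k+1}\le4t_{0,k}+O(8^k)$. Hence $t_{0,k}=O(8^k)$ and $t_{m,k}=O((m+1)2^m8^k)$.

The cost of Proposition 6 is therefore $O\big(8^n\sum_m(m+1)4^{-m}\big)=O(8^n)$. The angles in (F2) are given by a Walsh–Hadamard transform [12]. One pass of Algorithm 1 on $j$ qubits thus costs $O(8^j)$, and the sum over $j\le n$ is $O(8^n)$. ∎

### 5.2 Comparison of gate counts

The table evaluates the CNOT formulas. It does not report numerical experiments.

| Construction | $n=3$ | 4 | 5 | 6 | 7 | 8 | Coefficient of $4^n$ |
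|---|---|---|---|---|---|---|---|
| Single-layer SRBB [1] | 110 | 476 | 1974 | 8040 | 32458 | 130444 | $2$ |
| Selective demultiplexing, $4^n-1$ rotations [9] | 19 | 95 | 432 | 1861 | 7766 | 31815 | $1/2$ |
| Block-ZXZ [5] | 19 | 95 | 423 | 1783 | 7319 | 29655 | $22/48$ |
| Kang–Oh, analytic [6] | 19 | 92 | 408 | 1720 | 7064 | 28632 | $85/192$ |
| Dong–Fan with block-ZXZ, nonconstructive | 14 | 78 | 358 | 1526 | 6294 | 25558 | $19/48$ |
| **$\mathcal U_n$, $4^n-1$ rotations** | **17** | **74** | **295** | **1157** | **4550** | **17998** | $\mathbf{13/48}$ |
| Lower bound $L(n)$ [3] | 14 | 61 | 252 | 1020 | 4091 | 16378 | $12/48$ |

Let $C(n)$ be the least number of CNOTs that suffices for every $n$-qubit unitary when arbitrary one-qubit gates are free. It is known that $C(n)=L(n)$ for $n\le3$. The case $C(3)=14$ is the theorem of Dong and Fan [7, Theorem 2].

**Corollary 1.** *For $n\ge4$, $C(n)\le N_{CNOT}(n)-4$. In particular $C(4)\le70$ and $C(5)\le291$. Moreover,*
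$$L(n)\le C(n)\le1.16\,L(n)\qquad\text{for every }n.$$

*Proof.* The circuit $\mathcal U_n$ contains $\mathcal U_4$. The latter contains the three-qubit subcircuits $\mathcal F_3$ and $\mathcal U_3$, with 15 and 17 CNOTs. Replacing each instance by a 14-CNOT circuit saves four CNOTs.

For $n=4,5$ the last inequality follows from $70\le1.16\cdot61$ and $291\le1.16\cdot252$. For $n\ge6$,
$$\frac{13}{48}+\frac98\,2^{-n}<0.29\qquad\text{and}\qquad\frac{n(n+1)}2\ge0.29\,(3n+1).$$
Hence $N_{CNOT}(n)\le0.29\,(4^n-3n-1)\le1.16\,L(n)$. ∎

Unlike the theorem, this corollary relies on a nonconstructive result.

### 5.3 State preparation

Plesch and Brukner [16] reduce state preparation to unitary synthesis through the Schmidt decomposition, and obtain the leading term $\frac{23}{24}2^n$ for even $n$. The parameter-counting lower bound has leading term $\frac{12}{24}2^n$. Their reduction now gives the following.

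**Corollary 2.** *Every $n$-qubit state can be prepared from $|0\rangle^{\otimes n}$, up to a phase, with $\frac{13}{24}2^n+O(2^{n/2})$ CNOTs.*

*Proof.* Assume $n\ge6$ and put $b=\lfloor n/2\rfloor$. Write the state as $\sum_{i<2^b}\lambda_i\,J|i\rangle\otimes V|i\rangle$. Here $\lambda_i\ge0$, $V\in U(2^b)$, and $J$ is an isometry from $b$ qubits to $n-b$ qubits.

The state $\sum_i\lambda_i|i\rangle|i\rangle$ is prepared with $O(2^b)$ CNOTs, using gates of the form (1) followed by $b$ copying CNOTs. If $n$ is even, applying $J$ and $V$ costs $2N_{CNOT}(b)=\frac{13}{24}2^n+O(2^b)$.

If $n$ is odd, $2JJ^\dagger-I$ is a reflection on $b+1$ qubits. Let $W$ be an instance of $\mathcal L_{0,b+1}$ that conjugates it to $Z_1$. Then $J|i\rangle=W^\dagger(|0\rangle\otimes V'|i\rangle)$ for some $V'\in U(2^b)$. By (3) and (4), applying $V$, $V'$ and $W^\dagger$ costs
$$2N_{CNOT}(b)+c_{0,b+1}=\frac{13}{12}4^b+O(2^b)=\frac{13}{24}2^n+O(2^{n/2}).\qquad∎$$

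## 6 Conclusions

Both gate counts of the single-layer SRBB circuit have been reduced, and numerical approximation has been replaced by exact synthesis in closed form. The number of rotations is optimal for every $n$. The number of CNOTs is asymptotically smaller than in [1] by a factor $96/13$, and the gain over the other known general constructions starts at four qubits.

The remaining gap can be approached through a problem of fixed size. By Propositions 2 and 5, a $(1,k)$-localizer with $c$ CNOTs yields the leading coefficient $(c+\frac13)/4^k$. Proposition 4 is the case $k=2$, $c=4$. The localizer $\mathcal L_{1,3}$ has 17 CNOTs, and one with 16 would give $49/192$. Its existence is not settled here.
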